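# WHEN SOCIAL INFLUENCE COLLAPSES THE CORE: A PHASE TRANSITION IN STABLE MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Participants in a matching market often form their preferences by talking to one another. A recent model describes this process by Friedkin–Johnsen dynamics and asks a platform to learn the resulting player-optimal stable matching, a task complicated by competing stable matchings. We determine when the social network leaves these competitors in place and when it removes them. Our market has $n$ players, $n$ arms, independent Gaussian intrinsic utilities, and independent uniform priorities. For networks with finitely many opinion leaders, one number $r$, computed from the propagation operator, decides the outcome. If $r<1$, a typical arm has $((1-r)^2+o(1))\log n$ stable partners. If $r>1$, almost every participant has exactly one. With a single common value, the transition occurs at correlation exactly $1/2$. We also show that if every player keeps weight at least $\alpha>1/2$ on her own judgment, then on every network a typical arm has at least $((2-1/\alpha)^2-o(1))\log n$ stable partners. Both the constant and the threshold are best possible. The transition carries over to learning. When $r>1$, $O(n)$ noisy evaluations recover all but an arbitrarily small fraction of the target matching. When $r<1$, recovering any positive fraction takes at least $n^{1+(1-r)^2-o(1)}$.

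## 1 INTRODUCTION

Applicants for jobs and school places seldom judge their options alone. They listen to friends, and many listen to the same few well-connected people. Such conversation makes preferences more alike, which affects the set of stable matchings, called the core. When the core is large, most participants' partners depend on which side proposes. When it is small, that choice hardly matters.

Anonymous (2027) recently brought social influence into the learning of stable matchings. In their model, a platform samples intrinsic utilities, players deliberate over a network, and the target is the player-optimal stable matching for the resulting preferences. Their lower bound and their main open problem both involve competing stable matchings, since the platform must verify that no other stable matching is better for the players. Their bounds are optimization problems for a given instance. They do not say which networks produce such competitors, or which make learning cheap.

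Behind this lies an older question. With independent uniform preferences, a typical participant in a balanced market has about $\log n$ stable partners (Knuth et al., 1990; Pittel, 1992). Observed cores are much smaller, and Roth & Peranson (1999) named correlated preferences as one reason. How much correlation is needed? The closest earlier theorem proves near-uniqueness when the lists on one side are local rearrangements of a master list (Gimbert et al., 2019). In their Gaussian example, the correlation between two participants' utilities tends to one.

This paper finds the exact threshold in the Gaussian model of social influence, together with the size of the core below it. The contributions are as follows.

- We define an index $r$ of the leaders' influence (Section 4) and prove a phase transition at $r=1$ (Section 5.1). For $r<1$ we determine the number of stable partners, the players' utilities, and the number of blocking-critical comparisons. For $r>1$ we prove near-uniqueness.
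- We find the minimum typical number of stable partners over all networks with a given level of anchoring (Section 5.2). It is attained when everyone follows one stubborn leader.
- We show that the same threshold separates linear from polynomially superlinear evaluation cost for recovering most of the target matching (Section 6).

## 2 Motivating Illustration of an Opinion Leader

This section is heuristic. Suppose every player puts weight $\alpha$ on her own evaluation and $1-\alpha$ on that of one leader. After rescaling, player $u$ values arm $b$ at
$$
r z_b+\xi_{u,b},\qquad r=\frac{1-\alpha}{\alpha},
$$
where the $z_b$ and $\xi_{u,b}$ are independent standard normals. Two players' utilities have correlation $r^2/(1+r^2)$. Write $\ell=\sqrt{2\log n}$.

The leader's least favorite arm has $z_b\approx-\ell$, so even its keenest player values it at only about $(1-r)\ell$. In a balanced market somebody must take this arm. Random priorities treat players alike, which suggests that for $r<1$ almost everyone ends up at this same level. An ordinary arm then attracts $n^{1-(1-r)^2}$ proposals and ranks the best of them near position $n^{(1-r)^2}$. Its stable partners are spread between that position and the top of its list, about one per unit of logarithmic rank. This predicts $(1-r)^2\log n$ partners.

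Two things are missing from this argument. A few unlucky players might absorb the unpopular arms without affecting anyone else. And for $r>1$ the argument suggests only $o(\log n)$ partners, which is far from uniqueness. Most of the proof concerns these two points.

## 3 Related Work

**Random matching markets.** Wilson (1972), Knuth et al. (1990), and Pittel (1992) analyzed uniform preferences. Small cores are known to result from short lists (Immorlica & Mahdian, 2005) and from unequal numbers on the two sides (Ashlagi et al., 2017). Our market is balanced and has complete lists, so neither mechanism operates.

**Correlated preferences.** Gimbert et al. (2019) prove near-uniqueness when one side has uniform preferences and, on the other, the odds of reversing two entries of a master list decay exponentially with their distance. In Section 2, by contrast, entries a linear distance apart are typically reversed with constant probability. With bounded popularity ratios, the proposing side keeps its advantage (Ashlagi et al., 2021), and Ashlagi et al. (2023) describe welfare in logit markets under a similar boundedness condition. Lee (2017) shows that with bounded utilities, most agents obtain nearly the same utility in all stable matchings. Hoffman et al. (2023) find exponentially many stable matchings under Mallows preferences; see also Wang (2026) on correlated rankings. To our knowledge, no earlier result locates a critical correlation. Our fixed-point equation is similar in spirit to that of Menzel (2015), where outside options give a contraction. Here everyone is matched, and uniqueness needs a different argument.

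**Learning stable matchings.** Pagare et al. (2025) study fixed-confidence identification when the stable matching is unique, and Athanasopoulos et al. (2026) study the optimal stable matching under two-sided uncertainty. Bampis et al. (2024) show that, with comparison queries, the matching preferred by the side with unknown preferences is the harder one to find. We take the social model and the evaluation protocol from Anonymous (2027).

## 4 Model and Learning Protocol

**Social Preference Formation.** There are $n$ players and $n$ arms, and all pairs are acceptable. The network is a column-stochastic matrix $P$ with anchoring weights $A=\mathrm{diag}(\alpha_u)$, where $0<\alpha_u\le1$. The dynamics of Friedkin & Johnsen (1990) turn intrinsic utilities $\mu$ into social utilities
$$
\theta_{u,b}=\sum_w\Gamma_{w,u}\mu_{w,b},\qquad \Gamma=A[I-P(I-A)]^{-1}.
$$
The operator $\Gamma$ is nonnegative and column-stochastic, and $\Gamma_{u,u}\ge\alpha_u$ (Anonymous, 2027, Lemmas 1 and 3).

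**Random Markets and Stability.** The network is deterministic. The $\mu_{w,b}$ are independent standard normals, and each arm independently ranks the players uniformly at random. Stability refers to $\theta$ and these rankings, and $M^\star$ is the player-optimal stable matching. Two participants are *stable partners*, and form a *stable pair*, if some stable matching joins them. A pair $(u,b)$ is *blocking-critical* if $b$ prefers $u$ to its partner in $M^\star$. The set $\mathcal C_{\rm blk}$ of these pairs indexes the comparisons needed to verify that $M^\star$ is stable.

**Opinion Leaders.** Fix $d\ge1$. Call players $1,\dots,d$ *leaders* and the remaining set $\mathcal F$ *followers*. For $u\in\mathcal F$, define
$$
\sigma_u^2=\sum_{w\in\mathcal F}\Gamma_{w,u}^2,\qquad a_u=\frac{(\Gamma_{1,u},\dots,\Gamma_{d,u})}{\sigma_u}.
$$
The *exposure* $a_u$ compares the leaders' influence on $u$ with the variation contributed by $u$ and her peers.

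**Assumption 1.** As $n\to\infty$:

1. All $\alpha_u$ are at least a constant $\alpha_{\min}>0$.
2. No follower is a hub: $\max_{w\in\mathcal F}\sum_u\Gamma_{w,u}=n^{o(1)}$.
3. The empirical law of the exposures converges to a law $\pi$, and the distance from $0$ to $\mathrm{conv}\{a_u:u\in\mathcal F\}$ converges to
$$
r:=\mathrm{dist}\big(0,\ \mathrm{conv}(\mathrm{supp}\,\pi)\big).
$$

The last condition says that $r$ is not altered by a vanishing minority of players. With one leader, $r$ is the limit of the smallest exposure. The peer network is otherwise arbitrary.

**Evaluations.** The platform knows $\Gamma$ and the arms' rankings. An evaluation of $(w,b)$ returns $\mu_{w,b}$ plus independent, centered, $1$-sub-Gaussian noise. The cost of a procedure is its number of evaluations.

## 5 The Size of the Core

### 5.1 A Phase Transition

**Theorem 1 (Phase transition).** *Under Assumption 1, let $s=\max\{1-r,0\}$. The following hold with probability tending to one.*

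*(a) All but $o(n)$ arms have $(s^2+o(1))\log n$ stable partners, and there are $(s^2+o(1))\,n\log n$ stable pairs.*

*(b) If $r<1$, the ratio $\theta_{u,M^\star(u)}/(\sigma_u\sqrt{2\log n})$ is at least $s-o(1)$ for every follower and at most $s+o(1)$ for all but $o(n)$ of them. Moreover,*
$$
|\mathcal C_{\rm blk}|=n^{2/(1+r)+o(1)}.
$$

*(c) If $r>1$, all but $o(n)$ players have exactly one stable partner.*

The proof is in Appendices C and D. Table 1 gives examples. A *stubborn* leader has anchoring weight one, and everyone else has weight $\alpha$.

*Table 1: The index $r$ on several networks.*

| Network | $r$ | $r>1$ when |
|---|---|---|
| Chain, ring, or complete graph | $0$ | never |
| One stubborn leader | $\frac{1-\alpha}{\alpha}$ | $\alpha<\frac12$ |
| $d$ stubborn leaders with equal, disjoint followings | $\frac{1-\alpha}{\alpha\sqrt d}$ | $\alpha<\frac1{1+\sqrt d}$ |
| Undirected star | $\frac{1-\alpha}{\alpha(2-\alpha)}$ | $\alpha<\frac{3-\sqrt5}2$ |
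| Share $\beta$ of attention to a stubborn leader, the rest spread evenly over followers | $\frac{(1-\alpha)\beta}{\alpha(\alpha+(1-\alpha)\beta)}$ | $\beta>\frac{\alpha^2}{(1-\alpha)^2}$ |

In the first row, $\Gamma$ fixes the degree vector, so all its row sums are bounded and any player may be named the leader. The other rows follow by solving the equilibrium equations. The last row shows that conversation among peers amplifies a leader: when $\alpha=0.1$, any share of attention above $1/81$ collapses the core.

### 5.2 A Bound for Every Network

The next result allows any number of hubs, of any sizes.

**Theorem 2 (Self-reliance keeps the core large).** *Fix $\alpha\in(1/2,1]$. For every sequence of networks with all $\alpha_u\ge\alpha$, with probability tending to one, all but $o(n)$ arms have at least*
$$
\big((2-1/\alpha)^2-o(1)\big)\log n
$$
*stable partners.*

The proof is in Appendix B. By Theorem 1, one stubborn leader attains this constant, and collapses the core for every $\alpha<1/2$.

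## 6 Learning the Target Matching

Above the threshold, most of $M^\star$ is determined by a bounded number of entries at the top of each arm's list. Algorithm 1 evaluates only the main sources of those entries.

**Algorithm 1** Short-list proposals

**Require:** an integer $k$, a precision $\eta\in(0,1)$, $\Gamma$, and the arms' rankings.

1. For each arm $b$, each of its top $k$ players $u$, and each $w$ with $\Gamma_{w,u}\ge\eta$, evaluate $(w,b)$ a total of $\lceil1/\eta\rceil$ times. Set $\hat\theta_{u,b}=\sum_{w:\Gamma_{w,u}\ge\eta}\Gamma_{w,u}\hat\mu_{w,b}$, where $\hat\mu$ denotes empirical means.
2. Set $v_u=-\infty$ for every player.
3. Repeat for $k$ rounds:
   - Each arm proposes to its top $k$ players in order, stopping after the first $u$ with $\hat\theta_{u,b}\ge v_u$.
   - Each player then sets $v_u$ to the largest $\hat\theta_{u,b}$ among this round's proposals, or to $-\infty$ if there are none.
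4. **Return** each player's best proposer in the last round, if any.

The update of $v$ is monotone, so $v$ never decreases. An arm can therefore be the best proposer only of the last player it approaches, and the output is a matching.

**Theorem 3 (Evaluation cost).** *Suppose Assumption 1 holds, and fix $\varepsilon>0$.*

*(a) If $r>1$, there are constants $k$ and $\eta$ such that, for all large $n$, Algorithm 1 agrees with $M^\star$ on at least $(1-\varepsilon)n$ players with probability at least $1-\varepsilon$. It makes $O(n)$ evaluations, all chosen in advance.*

*(b) If $r<1$, every procedure making at most $n^{1+(1-r)^2-\varepsilon}$ evaluations agrees with $M^\star$ on only $o(n)$ players, with probability tending to one. This holds even for adaptive, noiseless evaluations.*

The proof is in Appendix E.

**Remark 1 (Comparison with exact identification).** SAE-Q (Anonymous, 2027) identifies all of $M^\star$ on every instance and begins by evaluating all $n^2$ pairs. Theorem 3 concerns most of $M^\star$ in a random market. To place our utilities in their range $(0,1]$, apply $x\mapsto 1/2+x/(4\sqrt{2\log n})$. This succeeds with probability tending to one, changes no preferences, and multiplies the cost in (a) by $O(\log n)$.

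## 7 CONCLUSION

Under Assumption 1, social influence acts on the core through the single index $r$. The number of stable partners stays logarithmic for $r<1$ and falls to one for $r>1$, where most of the target matching can be learned at linear cost. At $r=1$ we prove only that there are $o(\log n)$ stable partners, and we do not claim that the exponent in Theorem 3(b) is tight. Other utility distributions, and social influence on both sides, remain open.

## APPENDIX CONTENTS

- A. Deferred Acceptance with Random Priorities
- B. Proof of Theorem 2
- C. The Number of Stable Partners
- D. Uniqueness Above the Threshold
- E. Proof of Theorem 3

**Notation.** Throughout, $\ell=\sqrt{2\log n}$. The standard normal density, distribution function, and upper tail are $\phi$, $\Phi$, and $\bar\Phi$. Thus $\bar\Phi(x\ell)=n^{-x^2+o(1)}$ for fixed $x\ge0$. We write *w.h.p.* for probability $1-o(1)$, and *w.o.p.* (with overwhelming probability) for probability $1-n^{-\omega(1)}$. All w.o.p. bounds below are uniform, so polynomially many may be combined. Statements involving $o(1)$ or $o(n)$ are proved for each fixed small tolerance.

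## A Deferred Acceptance with Random Priorities

The results of this appendix hold on every network.

### A.1 Demand and stable partners

Generate the rankings from independent uniform priorities $p_{u,b}\in(0,1)$, with smaller values preferred. Run player-proposing deferred acceptance in a fixed order. Player $u$ proposes to $b$ exactly when $\theta_{u,b}\ge\theta_{u,M^\star(u)}$. Let $D_b\ge1$ be the number of proposals to $b$. Let $c_b$ and $x_b$ be the priority and the rank of its final partner.

Reveal $p_{u,b}$ only when $u$ proposes to $b$. The values seen by $b$, in order and continued by fresh uniforms, form its *stack*. Given $\mu$, the stacks are independent i.i.d. uniform sequences. Whether a particular run occurs depends only on the relative order of the first $D_b$ entries of each stack. Hence, given $\mu$ and the run, the $c_b$ are independent minima of $D_b$ uniforms, and the unrevealed priorities are still independent uniforms. In particular,
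$$
\mathbb E[x_b\mid\mu,\text{run}]=\frac{n+1}{D_b+1}\le\frac n{D_b},\qquad c_b\le\frac{\log^2n}{D_b}\ \text{ w.o.p.}\tag{1}
$$
By Chernoff bounds, w.o.p., for all $b$ and all $c\in(0,1)$,
$$
nc/2-\log^2n\le\#\{u:p_{u,b}\le c\}\le2nc+\log^2n.\tag{2}
$$

**Lemma 1 (Stable partners).** *Let $S_b$ be the number of stable partners of $b$. W.h.p., $\sum_b|S_b-\log(n/D_b)|=o(n\log n)$.*

*Proof.* We use the enumeration of Knuth et al. (1990). After deferred acceptance ends, let $b$ dismiss its partner, and continue the proposals. Each proposer whom $b$ prefers to all earlier ones is recorded and also dismissed. Stop when a player exhausts her list. The original partner and the recorded players are exactly the stable partners of $b$.

Let $c_b'$ be the priority of its best stable partner. Then $S_b$ counts the record minima of an i.i.d. uniform sequence that lie in $[c_b',c_b]$. The negative logarithms of these records form a unit-rate Poisson process. By Doob's inequality, the maximal deviation of its counting function from the mean on $[0,3\log n]$ has expectation $O(\sqrt{\log n})$. W.h.p. all priorities exceed $n^{-3}$. Hence w.h.p.
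$$
\sum_b|S_b-\log(c_b/c_b')|=o(n\log n).
$$

We have $\mathbb E|\log(c_bD_b)|=O(1)$. Since $c_b'\ge\min_up_{u,b}$, the negative part of $\log(nc_b')$ also has bounded expectation. Finally, arm-proposing deferred acceptance stops once every player has received a proposal. Comparison with coupon collecting shows that it makes at most $2n\log n$ proposals w.h.p. (Wilson, 1972). By (2) and Jensen's inequality, the average positive part of $\log(nc_b')$ is then $O(\log\log n)$. ∎

### A.2 Players who make many proposals

**Lemma 2 (Load bound).** *Let a set $\mathcal B$ of arms and an integer $D\ge1$ be determined by $\mu$, and put $E=\{b\in\mathcal B:D_b>D\}$. For $\lambda>0$, the number of players who propose to at least $\lambda D$ arms of $\mathcal B\setminus E$ is at most $|E|+Y$, where $Y\ge0$ is an integer and $\mathbb EY\le3ne^{-\lambda/2}$.*

*Proof.* Mark the smallest of the first $D$ entries in the stack of each $b\in\mathcal B$. Fix a player $u$. Call her proposal to $b\in\mathcal B$ a *trial* if it is the $j$-th proposal to $b$ for some $j\le D$. The trial succeeds if entry $j$ is marked.

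Follow the run, revealing the entire stack of an arm whenever $u$ makes a trial there. Just before the trial, our information about that stack concerns only the relative order of its first $j-1$ entries. So the trial succeeds with conditional probability $1/D$. The probability that $u$ makes at least $\lambda D$ trials with at most one success is at most
$$
\Pr\big(\mathrm{Bin}(\lceil\lambda D\rceil,1/D)\le1\big)\le e^{1-(1-1/e)\lambda}\le3e^{-\lambda/2}.
$$
Let $Y$ count the players for whom this happens.

Every other player counted in the lemma draws two marked entries. A player who draws the marked entry of an arm outside $E$ keeps that arm forever. One of her two marked entries therefore belongs to an arm in $E$, and each such arm has only one. ∎

### A.3 Unwanted arms

Let $F(\tau)=\Pr(\Gamma^\top g\le\tau)$, where $g$ is standard normal in $\mathbb R^n$ and the inequality is coordinatewise. Let $\theta^\star=(\theta_{u,M^\star(u)})_u$. The next proof follows the moment argument of Campi & Garatti (2008) for random convex programs.

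**Lemma 3.** *W.h.p., $F(\theta^\star)\ge1/(n\log n)$.*

*Proof.* Add $m$ independent new arms. The probability that no player prefers a new arm to her partner in $M^\star$ is $\mathbb E[F(\theta^\star)^m]$. On this event, $M^\star$ is stable in the enlarged market.

Conversely, suppose a stable matching of the enlarged market leaves exactly the new arms unmatched. It is stable in the original market. Every player prefers her partner in it, and hence her partner in $M^\star$, to every new arm.

The set of unmatched arms is the same in all stable matchings (McVitie & Wilson, 1970). By symmetry it is a uniform $m$-subset. Thus $\mathbb E[F(\theta^\star)^m]=1/\binom{n+m}m$. These are the moments of the minimum of $n$ uniforms, so $\Pr(F(\theta^\star)<x)\le nx$. ∎

## B Proof of Theorem 2

In this appendix, put $r=(1-\alpha)/\alpha<1$. Fix $\eta>0$ with $r'=r+5\eta<1$. Call $\tau\in\mathbb R^n$ *high* if $F(\tau)\ge1/(n\log n)$.

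*Step 1: Classes with little internal influence.* We use the two-pass coloring of Kreutzer et al. (2017). Let $k=\lceil\log n\rceil$. In increasing order of $u$, give $u$ whichever of $k$ colors has the least total weight $\Gamma_{w,u}$ among earlier players $w$. Repeat in decreasing order. The pairs of colors define $k^2$ classes $S$ such that $\sum_{w\in S\setminus\{u\}}\Gamma_{w,u}\le1/k$ for every $u\in S$.

*Step 2: Demand for an independent arm.* Fix a high $\tau$ and let $\theta=\Gamma^\top g$. We claim that, w.h.p. and uniformly in $\tau$,
$$
\#\{u:\theta_u\ge\tau_u-\eta\ell\}\le n^{1-(1-r')^2+o(1)}.\tag{3}
$$

Gaussian isoperimetry (Borell, 1975) states that the $x$-neighborhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+x)$. So w.h.p. $g=g'+h$, where $\Gamma^\top g'\le\tau$ and $\|h\|_2\le(1+\eta)\ell$. Since $\Gamma_{u,u}\ge\alpha$,
$$
\theta_u\le\tau_u+\alpha|h_u|+(1-\alpha)(1+\eta)\ell.
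$$
Only $O(\log n)$ coordinates have $|h_u|>1$. Therefore only $O(\log n)$ players have $\theta_u>\tau_u+\alpha(r+\eta)\ell$.

For $u$ in a class $S$, set
$$
y_u=\frac{\tau_u-\eta\ell-1-\sum_{w\notin S}\Gamma_{w,u}g_w}{\Gamma_{u,u}}.
$$
W.h.p. $\|g\|_\infty\le k$, so the other members of $S$ contribute at most $1$ in absolute value to $\theta_u$. Then, for large $n$,
$$
\theta_u\ge\tau_u-\eta\ell\ \Rightarrow\ g_u\ge y_u,\qquad g_u\ge y_u+r'\ell\ \Rightarrow\ \theta_u>\tau_u+\alpha(r+\eta)\ell.
$$

Condition on the coordinates outside $S$. The numbers of $u\in S$ with $g_u\ge y_u$ and with $g_u\ge y_u+r'\ell$ are sums of independent indicators. Except with probability $n^{-2}$, each is within a factor two of its mean, up to an additive $O(\log n)$. It follows that w.h.p. $\sum_{u\in S}\bar\Phi(y_u+r'\ell)=O(\log n)$ for every class.

By log-concavity, $\bar\Phi(y)/\bar\Phi(y+r'\ell)$ increases with $y$. Treating $y\ge(1-r')\ell$ and $y<(1-r')\ell$ separately gives
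$$
\bar\Phi(y)\le\bar\Phi((1-r')\ell)\left(1+\frac{\bar\Phi(y+r'\ell)}{\bar\Phi(\ell)}\right).
$$
Summing at $y=y_u$ over players and classes proves (3).

*Step 3: Demand for the actual arms.* W.h.p. all $|\theta_{u,b}|\le2\ell$. Round $\theta^\star$ upward to the grid $\eta\ell\,\mathbb Z^n$. By Lemma 3, the result is w.h.p. one of $e^{O(n)}$ deterministic high vectors.

For each of these vectors, the arms violate (3) independently with probability $o(1)$. The chance that $\eta n$ arms do so is at most $2^n\,o(1)^{\eta n}=e^{-\omega(n)}$. A union bound shows that w.h.p. all but $\eta n$ arms have $D_b\le n^{1-(1-r')^2+o(1)}$. Apply Lemma 1 and let $\eta\downarrow0$, noting that $1-r=2-1/\alpha$. ∎

## C The Number of Stable Partners

From now on Assumption 1 holds. For followers, write
$$
X_{u,b}=\theta_{u,b}/\sigma_u=a_u\cdot z_b+\xi_{u,b},\qquad z_b=(\mu_{1,b},\dots,\mu_{d,b}).\tag{4}
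$$
Each $\xi_{u,b}$ is standard normal, and $\xi$ is independent of $z$. For leaders, put $X_{u,b}=\theta_{u,b}$. Let $t_u=X_{u,M^\star(u)}$ and $\bar a=1/\alpha_{\min}$, so that $|a_u|\le\bar a$.

The definition of $r$ has two consequences.

- **(G1)** There is a unit vector $h=h_n$ with $a_u\cdot h\ge r-o(1)$ for all followers. Take the direction of the point of $\mathrm{conv}\{a_u\}$ nearest to $0$, or a coordinate vector if that point is $0$.
- **(G2)** For each $\eta>0$ there is $c>0$ such that, for large $n$ and every unit vector $v$, at least $cn$ followers have $a_u\cdot v\le r+\eta$. Indeed, some $a\in\mathrm{supp}\,\pi$ has $a\cdot v\le r$, and the support is covered by finitely many open balls of diameter $\eta$ and positive mass.

### C.1 Counting estimates

For a set $W\subseteq\mathcal F$, a set $E$ of arms, and $\tau\in\mathbb R^W$, define
$$
e=\#\{(u,b)\in W\times E:X_{u,b}\ge\tau_u\},\qquad \bar e=\sum_{(u,b)\in W\times E}\bar\Phi(\tau_u-a_u\cdot z_b).
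$$

**Lemma 4.** *There is $\kappa=n^{o(1)}$ such that the following hold.*

*(a) There are standard normals $\tilde\xi_{u,b}$ with $|\xi_{u,b}-\tilde\xi_{u,b}|\le1/\log n$ w.o.p. The followers split into at most $\kappa$ classes, within each of which the $\tilde\xi_{u,b}$ depend on disjoint sets of followers' entries of $\mu$.*

*(b) Given $z$, for each fixed $(W,E,\tau)$, w.o.p. $|e-\bar e|\le o(1)\bar e+\kappa$.*

*(c) W.o.p., for all $(W,E,\tau)$ simultaneously, $|e-\bar e|\le o(1)\bar e+\kappa(|W|+|E|)$.*

*Proof.* In $\xi_{u,b}$, keep only the sources with $\Gamma_{w,u}\ge\log^{-6}n$, and renormalize to obtain $\tilde\xi_{u,b}$. The difference is Gaussian with variance $O(\log^{-6}n)$. Each player keeps at most $\log^6n$ sources, and each source is kept by $n^{o(1)}$ players. Greedy coloring gives (a).

Within a class, the count $e$ formed from $\tilde\xi$ is a sum of independent indicators, given $z$. By Bernstein's inequality it deviates from its mean $\bar e$ by more than $\bar e/\log n+2x\log n$ with probability at most $2\exp(-x)$. Shifting the argument of $\bar\Phi$ by $O(1/\log n)$ changes its value by a factor $1+o(1)$ and an additive $n^{-\omega(1)}$. We may therefore return from $\tilde\xi$ to $\xi$. Taking $x=\log^2n$ and summing over classes gives (b).

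For (c), w.o.p. all $|X_{u,b}|$ and $|a_u\cdot z_b|$ are below $n/2$. It thus suffices to consider thresholds in a grid of spacing $1/\log n$ in $[-n,n]$. There are $n^{O(i+j)}$ triples with $|W|=i$ and $|E|=j$. Take $x=(i+j)\log^2n$ and apply a union bound. ∎

**Lemma 5 (The worst-off follower).** *For each $\varepsilon>0$, w.o.p. $\min_{u\in\mathcal F}t_u\le(1-r+\varepsilon)\ell$.*

*Proof.* Fix a small $\eta>0$. Independently of the others, each arm satisfies both $|z_b+(1-\eta)\ell h|\le1$ and $\max_u\xi_{u,b}\le(1+\eta)\ell$ with probability $n^{-(1-\eta)^2+o(1)}$. W.o.p. more than $d$ arms do so, and one of them is matched to a follower. By (G1), she has $t_u\le(1-r+O(\eta))\ell$. ∎

### C.2 No follower falls far behind

Put $q_u=\max\{\bar\Phi(t_u),1/n\}$ and $Q=\sum_{u\in\mathcal F}q_u\ge1/2$. Let $\mathcal B=\{b:|z_b|\le\sqrt\ell\}$, which w.o.p. contains all but $o(n)$ arms. For $b\in\mathcal B$, a shift by $a_u\cdot z_b$ changes any value of $\bar\Phi$ that is at least $1/n$ by a factor $n^{o(1)}$. In particular,
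$$
n^{-o(1)}(Q-1)\le\sum_{u\in\mathcal F}\bar\Phi(t_u-a_u\cdot z_b)\le n^{o(1)}Q.\tag{5}
$$

**Lemma 6 (Equalization).** *For each $\varepsilon>0$, w.o.p.:*

*(a) all but $o(n)$ arms satisfy $n^{-\varepsilon}Q\le D_b\le n^\varepsilon Q$;*

*(b) every follower satisfies $q_u\le n^{\varepsilon-1}Q$.*

*Proof.* (a) Apply Lemma 4(c) with $W=\mathcal F$ and $\tau=t$. If $E$ is the set of arms in $\mathcal B$ violating the upper bound, (5) gives
$$
(n^\varepsilon Q-d)|E|\le n^{o(1)}Q|E|+2\kappa n,
$$
so $|E|=o(n)$. The lower bound is trivial when $Q\le n^\varepsilon$. Otherwise its violators in $\mathcal B$ satisfy $n^{-o(1)}Q|E|-2\kappa n\le n^{-\varepsilon}Q|E|$, and again $|E|=o(n)$.

(b) Let $\bar Q$ be the least power of two with $\bar Q\ge n^{\varepsilon/2}Q$. It has $O(\log n)$ possible values, so by a union bound we may treat it as fixed when applying Lemmas 2 and 4(b). Put $J=\lceil5/\varepsilon\rceil$ and $\eta=\varepsilon/(8J)$. Define
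$$
W_0=\mathcal F,\qquad W_j=\{u\in\mathcal F:q_u>\bar Qn^{2j\eta-1}\}\quad(j\ge1),
$$
$$
D^{(j)}=\lceil\bar Qn^{(2j+1)\eta}\rceil,\qquad E_j=\{b\in\mathcal B:D_b>D^{(j)}\}\quad(j\ge0).
$$

*Step 1: $|E_j|\le n^{-\varepsilon/4}|W_j|$.* Followers outside $W_j$ have $\bar\Phi(t_u)\le\bar Qn^{2j\eta-1}$, which is a fixed lower bound on $t_u$. By Lemma 4(b), each arm of $\mathcal B$ receives at most $\bar Qn^{2j\eta+o(1)}$ proposals from them. Each arm of $E_j$ thus receives at least $D^{(j)}/2$ proposals from $W_j$. Lemma 4(c) and (5) give
$$
\tfrac12D^{(j)}|E_j|\le n^{o(1)}Q|E_j|+\kappa(|W_j|+|E_j|).
$$
Hence $|E_j|\le4\kappa|W_j|/D^{(j)}$, which implies the claim.

*Step 2: $|W_{j+1}|\le2|E_j|$.* Let $q=\bar Qn^{2(j+1)\eta-1}$. We may assume $q<1$, since otherwise $W_{j+1}$ is empty. Define $\tau$ by $\bar\Phi(\tau)=q$. Each $u\in W_{j+1}$ proposes to every $b\in\mathcal B$ with $X_{u,b}\ge\tau$. By Lemma 4(b), there are at least $n^{1-o(1)}q$ such arms.

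Let $W'$ contain those $u\in W_{j+1}$ for which at least half of these arms lie in $E_j$. Lemma 4(c) gives
$$
n^{1-o(1)}q\,|W'|\le n^{o(1)}q\,|W'||E_j|+\kappa(|W'|+|E_j|).
$$
Since $|E_j|\le n^{1-\varepsilon/4}$ and $nq\ge n^{\varepsilon/2}$, we obtain $|W'|\le|E_j|$.

Every other member of $W_{j+1}$ proposes to at least $n^{\eta/2}D^{(j)}$ arms of $\mathcal B\setminus E_j$. Apply Lemma 2 with $\lambda=n^{\eta/2}$, for which $Y=0$ w.o.p. There are at most $|E_j|$ such players.

Together the steps give $|W_J|\le n(2n^{-\varepsilon/4})^J<1$. So every follower has $q_u\le\bar Qn^{\varepsilon/4-1}\le n^{\varepsilon-1}Q$. ∎

### C.3 Proof of Theorem 1(a) and (b)

*Step 1: High utility requires low demand.* Fix $s',\varepsilon>0$. Consider the event that $b\in\mathcal B$ and that some follower has both $X_{u,b}\ge s'\ell$ and $p_{u,b}\le n^{s'^2-1-\varepsilon/2}$. It has probability at most $n^{-\varepsilon/2+o(1)}$, independently across arms. Combining this with (1), w.o.p.
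$$
\text{all but }o(n)\text{ followers with }t_u\ge s'\ell\text{ hold an arm with }D_b\le n^{1-s'^2+\varepsilon}.\tag{6}
$$

*Step 2: Upper bound on utilities.* Lemmas 5 and 6(b) show that $Q\ge n^{1-s^2-\varepsilon}$ w.o.p., for each $\varepsilon>0$. By Lemma 6(a), all but $o(n)$ arms then have $D_b\ge n^{1-s^2-2\varepsilon}$. Comparing with (6), for each $\eta>0$, w.o.p.
$$
\text{all but }o(n)\text{ followers have }t_u\le(s+\eta)\ell.\tag{7}
$$

*Step 3: Lower bound on utilities when $r<1$.* Fix a small $\eta>0$. A standard normal vector in $\mathbb R^d$ has norm above $(1+\eta)\ell$ with probability $o(1/(n\log n))$. By Lemma 3, there is therefore w.h.p. a point $z$ with $|z|\le(1+\eta)\ell$ such that an independent column $\xi$ satisfies
$$
\Pr_\xi(\xi_u\le t_u-a_u\cdot z\ \text{ for all }u\in\mathcal F)\ge n^{-2}.
$$
Suppose a class of Lemma 4(a) contained $n^{1-\eta}$ followers with $t_u-a_u\cdot z\le(1-\eta)\ell$. This probability would then be at most $\exp(-n^{\eta(1-\eta)-o(1)})+n^{-\omega(1)}$, a contradiction.

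So all but $o(n)$ followers have $t_u>(1-\eta)\ell+a_u\cdot z$. By (G2), a positive fraction have $t_u\ge(s-4\eta)\ell$. By (6) and Lemma 6(a), $Q\le n^{1-s^2+O(\eta)}$.

Thus w.h.p. $Q=n^{1-s^2+o(1)}$. For $r\ge1$ the same equality follows from Step 2 and $Q\le n$. Lemmas 6(a) and 1 now give part (a), because $0\le\log(n/D_b)\le\log n$ for every arm. For $r<1$, Lemma 6(b) gives $t_u\ge(s-o(1))\ell$ for every follower. With (7), this proves the first assertion of (b).

*Step 4: Lower bound on $|\mathcal C_{\rm blk}|$.* We have $|\mathcal C_{\rm blk}|=\sum_b(x_b-1)$. Put $y=r/(1+r)$, so that $s+ry=1/(1+r)$. W.h.p. there are $n^{1-y^2+o(1)}$ arms with $|z_b+y\ell h|\le1$. By Step 3, (G1), and Lemma 4(b), each has $D_b\le n^{1-(s+ry)^2+o(1)}$.

Given $\mu$ and the run, the events $c_b\ge1/(2D_b)$ are independent and have probability at least $1/2$. By (2), w.h.p.
$$
|\mathcal C_{\rm blk}|\ge n^{1-y^2+(s+ry)^2-o(1)}=n^{2/(1+r)-o(1)}.
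$$

*Step 5: Upper bound on $|\mathcal C_{\rm blk}|$.* Fix $\eta>0$ with $r+\eta<1$. For a player $v$ and an arm $b$, delete both from the market without changing anyone's utilities. Let $t^{v,b}$ be the vector of player-optimal utilities in the reduced market. The proof of (7) applies unchanged to that market.

By (7) and (G2), w.o.p. at least $cn/2$ followers satisfy both $t_u^{v,b}\le(s+\eta)\ell$ and $-a_u\cdot z_b\le(r+\eta)|z_b|$. This set is independent of $\xi_{\cdot,b}$, so Lemma 4(b) applies to it with $E=\{b\}$. Take a union bound over $(v,b)$.

If $v$ is the partner of $b$, the rest of $M^\star$ is stable in the reduced market, so $t_u\le t_u^{v,b}$. Using also $D_b\ge1$, we conclude that w.o.p., for every arm,
$$
D_b\ge n^{1-o(1)}\,\bar\Phi\big((s+\eta)\ell+(r+\eta)|z_b|\big).
$$
For $x\ge0$ we have $1/\bar\Phi(x)=O((1+x)e^{x^2/2})$. Completing the square gives
$$
\mathbb E\big[1/\bar\Phi\big((s+\eta)\ell+(r+\eta)|z_b|\big)\big]\le n^{(s+\eta)^2/(1-(r+\eta)^2)+o(1)}.
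$$
Apply Markov's inequality first to the sum of these reciprocals and then, using (1), to $\sum_bx_b$. Finally let $\eta\downarrow0$. The resulting exponent is $1+s^2/(1-r^2)=2/(1+r)$. ∎

## D Uniqueness Above the Threshold

Assume $r>1$. We show that the players' utilities have a lower tail at least as heavy as a Gaussian. We then derive an equation for their limiting distribution and prove that it has only one solution with such a tail.

### D.1 The lower tail

Let $w_n(R)=n^{-1}\#\{u\in\mathcal F:t_u\le-R\}$. Fix $1<r_1<r_2<r$ and put
$$
C_1=\max\{1,2/(r_2-r_1)\},\qquad C_2=2\bar aC_1,\qquad C_3=r_1^2C_1^2/2.
$$
Choose $c_0>0$ with $r_1c_0<1/2$ and $2\bar ac_0<(r-1)/2$.

**Lemma 7.** *For each $\varepsilon>0$ there is $R_0$ with the following property. Set $R_j=C_2^jR_0$. With probability at least $1-\varepsilon-o(1)$, we have $w_n(R_j)\ge e^{-C_3R_j^2}$ for every $j$ with $C_1R_j\le c_0\ell$.*

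*Proof.* We show that a failure at one scale forces a failure at the next. Take $R_0\ge\bar a$. For an index $j$ as in the statement, let $y=C_1R_j$ and $\mathcal B_j=\{b:|z_b+yh|\le1\}$. By (G1), for $b\in\mathcal B_j$ and every follower,
$$
-R_{j+1}\le a_u\cdot z_b\le-r_2y+\bar a\le-R_j-r_1y.
$$
By a Chernoff bound and Lemma 4(b), the following hold w.o.p.:

- $|\mathcal B_j|\ge c_d\,ne^{-(y+1)^2/2}$, for a constant $c_d>0$;
- each $b\in\mathcal B_j$ has at most $ne^{-r_1^2y^2/2}$ followers with $X_{u,b}\ge-R_j$;
- each follower has $X_{u,b}\ge-R_{j+1}$ for at least a third of the arms in $\mathcal B_j$.

Apply Lemma 2 to $\mathcal B_j$ with
$$
D=\lfloor3ne^{-r_1^2y^2/2}\rfloor,\qquad\lambda_j=e^{(r_1^2-1)y^2/4}.
$$
For large $R_0$, we have $|\mathcal B_j|/3\ge\lambda_jD$. By Markov's inequality, $Y\le ne^{-\lambda_j/4}$ except with probability $3e^{-\lambda_j/4}$. These exceptional probabilities sum to at most $\varepsilon$ when $R_0$ is large.

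On the remaining event, suppose $w_n(R_j)<e^{-C_3R_j^2}=e^{-r_1^2y^2/2}$. Then every arm of $\mathcal B_j$ has $D_b\le D$, so the set $E$ in Lemma 2 is empty. Every follower with $t_u\le-R_{j+1}$ proposes to at least a third of $\mathcal B_j$. Therefore, for large $R_0$,
$$
w_n(R_{j+1})\le e^{-\lambda_j/4}<e^{-C_3R_{j+1}^2}.
$$

Iterate up to the last admissible $j$. There $\lambda_j=n^{\Omega(1)}$, so $w_n(R_{j+1})=0$. But $R_{j+1}\le(r-1)\ell/2$, which contradicts Lemma 5. ∎

### D.2 The limiting equation

Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$, and let $B_R$ be the centered ball of radius $R$. For a measure $\nu$ on $\mathbb R^d$, define
$$
G_a^\nu(t)=\exp\Big(-\int\bar\Phi(t-a\cdot z)\,\nu(dz)\Big),\qquad
\psi^\nu(z)=\iint G_a^\nu(t)\,\phi(t-a\cdot z)\,dt\,\pi(da).
$$
To interpret these, let a player with exposure $a\sim\pi$ receive offers at the points $z$ of a Poisson process of intensity $\nu$. She values each at $a\cdot z$ plus an independent standard normal. Then $G_a^\nu$ is the distribution function of her best value, and $\psi^\nu(z)$ is the chance that an additional offer at $z$ is her best. Call $\nu$ a *solution* if $\psi^\nu>0$ and
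$$
\psi^\nu(z)\,\nu(dz)=\gamma(dz).\tag{8}
$$

**Lemma 8 (Uniqueness).** *If $\nu^-\le\nu$ are solutions and $\nu(B_R)=O(R^2)$ as $R\to\infty$, then $\nu^-=\nu$.*

*Proof.* Write $G^-$ and $\psi^-$ for the functions associated with $\nu^-$.

*Step 1: Lower growth bound.* By the Mecke formula and (8), the expected number of best offers located in $dz$ is $\gamma(dz)$. So a best offer exists almost surely, and $G_a^-(t)\to1$ as $t\to\infty$ for $\pi$-almost every $a$. If no offer lies in $B_R$, the best one lies outside it. Thus $e^{-\nu^-(B_R)}\le\gamma(B_R^c)$, and
$$
\nu^-(B_R)\ge R^2/3\quad\text{for large }R.\tag{9}
$$

*Step 2: All but finite mass lies in a cone.* Let
$$
\mathcal K=\{z:-a\cdot z\ge|z|/2\text{ for all }a\in\mathrm{supp}\,\pi\}.
$$
Cover the support by finitely many balls of diameter $1/4$ and positive mass. Choose $t_0$ and $c>0$ such that the $\pi$-integral of $G_a^-(t_0)$ over each ball is at least $c$. For $z\notin\mathcal K$, we have $-a\cdot z\le3|z|/4$ throughout one of the balls. Hence $\psi^-(z)\ge c\,\bar\Phi(t_0+3|z|/4)$, and (8) gives $\nu^-(\mathcal K^c)<\infty$.

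For $a\in\mathrm{supp}\,\pi$, the assumed growth bound now gives
$$
-\log G_a^-(t)\le\nu^-(\mathcal K^c)+\int\bar\Phi(t+|z|/2)\,\nu^-(dz)<\infty.
$$
So $g(t):=\inf_{a\in\mathrm{supp}\,\pi}G_a^-(t)$ is positive for every $t$.

*Step 3: Distant arms in the cone go to players of low utility.* Consider the probability law
$$
P_z(da,dt)=\frac{G_a^-(t)\,\phi(t-a\cdot z)}{\psi^-(z)}\,dt\,\pi(da).
$$
For fixed $T$,
$$
P_z(t>T)\le\frac{\int\bar\Phi(T-a\cdot z)\,\pi(da)}{g(T-1)\int\bar\Phi(T-1-a\cdot z)\,\pi(da)}.
$$
Since $\bar\Phi(x)/\bar\Phi(x-1)\to0$ as $x\to\infty$, this tends to $0$ as $|z|\to\infty$ in $\mathcal K$.

*Step 4: Any excess is amplified.* Let $f=d\nu/d\nu^-=\psi^-/\psi^\nu\ge1$, and define
$$
\Delta=\int(f-1)\,d\nu^-,\qquad\Delta_a(t)=\int\bar\Phi(t-a\cdot z)(f(z)-1)\,\nu^-(dz).
$$
Then $G_a^\nu=G_a^-e^{-\Delta_a}$, so $1/f(z)=\int e^{-\Delta_a(t)}\,dP_z$. As $t\to-\infty$, monotone convergence and $|a|\le\bar a$ give $\inf_a\Delta_a(t)\to\Delta$. By Step 3,
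$$
\liminf_{z\in\mathcal K,\ |z|\to\infty}f(z)\ge e^\Delta.\tag{10}
$$

Suppose $\Delta>0$. By (9) and Step 2, $\nu^-(\mathcal K\setminus B_R)=\infty$ for every $R$, so (10) forces $\Delta=\infty$. Applying (10) again, $f\to\infty$ in $\mathcal K$. Hence $\nu(B_R)/\nu^-(B_R)\to\infty$, contradicting (9) and the assumed growth bound. Therefore $\Delta=0$. ∎

We next construct the smallest solution. For $L\ge1$, set $\nu^{0,L}=0$ and
$$
\nu^{j+1,L}(dz)=\gamma(dz)\sum_{i=0}^{L-1}\big(1-\psi^{\nu^{j,L}}(z)\big)^i.\tag{11}
$$
Since $\psi^\nu$ decreases in $\nu$, these measures increase in both $j$ and $L$. Let $\nu^-=\lim_k\nu^{k,k}$.

If $\nu$ is any solution, induction gives $\nu^{j,L}\le\nu$, so $\nu^-\le\nu$. In that case $\psi^{\nu^{k,k}}$ decreases to $\psi^{\nu^-}\ge\psi^\nu>0$. Passing to the limit in (11), using $\nu^{k,k}\le\nu^{k+1,k}\le\nu^{k+1,k+1}$, shows that $\nu^-$ is itself a solution.

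### D.3 Convergence of the player-optimal matching

Let $\rho_n$ be the empirical law of $(a_u,t_u)$ over followers, on the compact space $B_{\bar a}\times[-\infty,\infty]$.

**Lemma 9.** *The measure $\nu^-$ is a solution, and $\rho_n$ converges in probability to $\pi(da)\,dG_a^{\nu^-}(t)$. Moreover, w.h.p. $\sum_b|D_b/n-\psi^{\nu^-}(z_b)|=o(n)$.*

*Proof.* *Step 1: Laws of large numbers.* Consider sets $C=U\times[x,\infty]$, where $x$ is rational and $U$ ranges over a countable, convergence-determining family of boxes with $\pi$-null boundaries. For each $C$, split each arm's proposals into those from followers with $(a_u,X_{u,b})\in C$ and the rest. Let $D_b^C$ count the first kind.

As in Appendix A.1, the priorities of the two kinds form two independent uniform stacks $V_b$ and $V_b'$. These are independent across arms and independent of $\mu$. For a rational box $Z\subset\mathbb R^d$ and positive rationals $p,q$, the fraction of arms satisfying
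$$
z_b\in Z,\qquad\min_{i\le pn}V_{b,i}<\min_{i\le qn}V_{b,i}'
$$
converges in probability to $\gamma(Z)\,p/(p+q)$.

These are countably many statements. Fix $\varepsilon>0$. By a diagonal argument, there are events $\Omega_n$ of probability at least $1-\varepsilon-o(1)$ on which each of these errors tends to zero, the empirical law of the $z_b$ tends to $\gamma$, and the conclusions of Lemmas 4(c) and 7 hold. Choose any outcomes in $\Omega_n$, and any subsequence along which $\rho_n$ converges. Write the limit as $\rho=\pi(da)\,dG_a(t)$, allowing mass at $\pm\infty$.

*Step 2: The limit solves (8).* Put
$$
\psi(z)=\int\bar\Phi(t-a\cdot z)\,d\rho,\qquad\psi_C(z)=\int_{a\in U}\bar\Phi(\max\{t,x\}-a\cdot z)\,d\rho.
$$
Both are Lipschitz and are locally uniform limits of the same integrals against $\rho_n$. Lemma 7 gives $\rho(t\le-R_0)>0$, so $\psi>0$. Apply Lemma 4(c) separately to the arms whose counts exceed and fall below their predicted values. This gives
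$$
\sum_b|D_b/n-\psi(z_b)|+\sum_b|D_b^C/n-\psi_C(z_b)|=o(n).\tag{12}
$$

The partner of $b$ lies in $C$ exactly when the minimum of the first $D_b^C$ entries of $V_b$ is below the minimum of the first $D_b-D_b^C$ entries of $V_b'$. This event is monotone in both counts. Partition a large cube into small rational boxes, and on each box bracket the two counts using (12). Step 1 then yields
$$
\lim\rho_n(C)=\int\frac{\psi_C}{\psi}\,d\gamma=\int_U\int_x^\infty G_a(t)\lambda_a(t)\,dt\,\pi(da),
$$
where $\nu=\gamma/\psi$ and $\lambda_a(t)=\int\phi(t-a\cdot z)\,\nu(dz)$.

The measure on the right has total mass $\int\psi\,d\nu=1$, so it equals $\rho$. Thus, for almost every $a$, the function $G_a$ is an absolutely continuous distribution function on $\mathbb R$ with $G_a'=G_a\lambda_a$. Integrating gives $G_a=G_a^\nu$ wherever $G_a>0$, and then everywhere by continuity and monotonicity. Hence $\psi=\psi^\nu$, and $\nu$ is a solution.

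*Step 3: Identification.* For $|z|\le R_j/\bar a$, we have $\bar\Phi(-R_j-a\cdot z)\ge1/2$. Lemma 7 therefore gives, for every $j$,
$$
e^{-C_3R_j^2}\le\rho(t\le-R_j)\le\exp\big(-\tfrac12\nu(B_{R_j/\bar a})\big).
$$
The $R_j$ grow geometrically, so $\nu(B_R)=O(R^2)$. By Lemma 8, $\nu=\nu^-$. Every subsequential limit, for every choice of outcomes in $\Omega_n$, is thus the same. Since $\varepsilon$ was arbitrary, the convergence holds in probability. The last assertion follows from (12). ∎

### D.4 Proof of Theorem 1(c)

Run Algorithm 1 with exact utilities. This is a truncated form of the monotone iteration of Adachi (2000). Let $M_k$ be its output and $t_u^k$ the final value of $v_u$, measured on the scale of $X$. For a uniformly random player $u$, we prove
$$
\lim_{k\to\infty}\limsup_{n\to\infty}\Pr\big(M_k(u)\ne M^\star(u)\big)=0.\tag{13}
$$

*Step 1: Comparison with stable matchings.* Let $M$ be stable, and suppose every $v_u$ is at most the utility of $u$ in $M$. Then each arm stops at or before its partner in $M$. By stability, nobody it approaches prefers it to her own partner in $M$. So the inequality persists in the next round. By induction,
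$$
t_u^k\le X_{u,M(u)}\le t_u\quad\text{for every stable }M,\tag{14}
$$
and arm $b$ never proposes beyond position $x_b$.

*Step 2: The law of $t_u^k$.* Join each arm to its top $k$ players. This random graph is independent of $\mu$. Any fixed-radius neighborhood of $u$ converges in law to that of a branching tree (see Aldous & Steele, 2004, for this type of limit). In the tree, each player is listed by an independent Poisson$(1)$ number of further arms at each position $1,\dots,k$. The marks $a\sim\pi$, $z\sim\gamma$, and $\xi\sim N(0,1)$ are independent. Independence of the $\xi$ at one arm holds because two random followers share a source retained in Lemma 4(a) with probability $o(1)$.

In round $j+1$, an arm reaches position $i+1$ exactly when each of its first $i$ players had a better proposal from another arm in round $j$. Given the arm's mark $z$, these events depend on disjoint branches of the tree. By induction, each has probability $1-\psi^{\nu^{j,k}}(z)$, and the proposals received in round $j+1$ form a Poisson process with intensity $\nu^{j+1,k}$. Hence the distribution function of $t_u^k$ converges to $\int G_a^{\nu^{k,k}}\,\pi(da)$.

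As $k\to\infty$, this tends to the limiting distribution function of $t_u$ from Lemma 9. Thus $\mathbb E[\arctan t_u-\arctan t_u^k]\to0$ in the order of limits in (13). The integrand is nonnegative by (14), and $t_u$ is tight. So $t_u-t_u^k\to0$ in probability, in the same order of limits.

*Step 3: From utilities to partners.* By Lemma 9 and (1), the expected fraction of arms with $x_b>L$ tends to zero as $n\to\infty$ and then $L\to\infty$. Both $M_k$ and $M^\star$ use each arm $b$ at most once, at a position no later than $x_b$. Outside an event of small probability, uniformly in $k$, the partners of $u$ in these matchings therefore list her among their top $L$.

The rankings are independent of the utilities. For a follower $u$, the probability that two distinct arms listing her among their top $L$ have values within $\eta$ of each other is at most $L^2\eta$. Choose $L$ large, then $\eta$ small, then $k$ large. This proves (13).

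If $M_k(u)=M^\star(u)$, then (14) shows that $u$ has only one stable partner. So the expected fraction of players with several stable partners tends to zero, and Markov's inequality finishes the proof. ∎

## E Proof of Theorem 3

*Part (a).* Each column of $\Gamma$ has at most $1/\eta$ entries of size at least $\eta$. The algorithm thus makes at most $nk\lceil1/\eta\rceil^2$ evaluations. The omitted sources contribute variance at most $\eta$ to $\hat\theta_{u,b}-\theta_{u,b}$, and so does the noise.

By (13), choose $k$ so that $\Pr(M_k(u)\ne M^\star(u))\le\varepsilon^2/2$ for a random player $u$ and all large $n$. The output for $u$ depends only on comparisons within distance $2k$ of her in the graph of Appendix D.4. The size of this neighborhood is tight as $n\to\infty$ and is determined by the rankings.

Each difference $\theta_{u',b}-\theta_{u',b'}$ with $b\ne b'$ is Gaussian with variance at least $2\alpha_{\min}^2$. The chance that estimation reverses its sign therefore tends to zero with $\eta$, uniformly in $n$. Choose $\eta$ so that the output for $u$ differs from $M_k(u)$ with probability at most $\varepsilon^2/2$. The expected fraction of errors is at most $\varepsilon^2$, and Markov's inequality gives the claim.

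*Part (b).* Fix a small $\eta\in(0,s)$. By Theorem 1(b), (4), and Lemma 4(a), w.h.p. all but $o(n)$ pairs of $M^\star$ have $\tilde\xi_{u,b}\ge(s-\eta)\ell$.

Let the procedure make at most $T$ evaluations, and fix a class from Lemma 4(a). For $u$ in this class, say that $(u,b)$ is *opened* when the procedure first evaluates an entry on which $\tilde\xi_{u,b}$ depends, or when it outputs $(u,b)$, whichever comes first. These sets of entries are disjoint, so at most $T+n$ pairs of the class are opened. When a pair is opened, $\tilde\xi_{u,b}$ is a standard normal independent of the past.

Summing over classes, the expected number of output pairs with $\tilde\xi_{u,b}\ge(s-\eta)\ell$ is at most
$$
\kappa\,(T+n)\,n^{-(s-\eta)^2}.
$$
For $T\le n^{1+s^2-\varepsilon}$ and sufficiently small $\eta$, this is $o(n)$. ∎
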